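\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\argmax}{\operatorname*{argmax}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta_\star}
\newcommand{\hth}{\widehat\theta}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sampling Allocation of Contextual LinUCB:\\ The Price of Adaptivity Is $\log\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
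\maketitle

\begin{abstract}
We determine how far reward noise can move the sampling allocation of LinUCB when action sets change from round to round. No condition is placed on the reward gaps or on the shape of the action sets. If the action sets do not react to the learner, the design matrix after $n$ rounds in dimension $d$ is, with high probability, within a factor $O(d\log n)$ of the design matrix of a noiseless run. It follows that a confidence radius of order $\sqrt{d\log(d\log n)}$ is valid on LinUCB's own data, in place of the classical $\sqrt{d\log n}$. For fixed or i.i.d.\ action sets, the same comparison also removes the logarithm from the elliptical potential bound. With the smaller radius and no other change, LinUCB then has regret $O(d\sqrt{n\log(d\log n)})$ at any fixed confidence level, against the classical $O(d\sqrt n\log n)$. Finally, we show that the iterated logarithm in the confidence bound is necessary. For each $d\ge6$ there are i.i.d.\ contexts on which the Wald statistic of LinUCB, with the standard horizon-tuned radius, is of order $d\log\log n$ with probability tending to one. Thus contextual LinUCB is not stable in the sense of Lai and Wei, and the coverage of its Wald ellipsoids can tend to zero.
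\end{abstract}

\section{Introduction}

LinUCB fits a linear reward model by ridge regression and plays the action with the largest upper confidence bound \citep{Dani08,Li10,APS11}. Its standard analysis treats the resulting design as arbitrary, and pays for this twice. The self-normalized inequality gives a confidence radius of order $\sqrt{d\log n}$, and the elliptical potential lemma bounds the sum of the widths by $O(\sqrt{dn\log n})$. Their product is the familiar regret bound $O(d\sqrt n\log n)$. Both tools have matching lower bounds for general designs \citep{Lat23,LWZ19}, so an improvement has to use the way LinUCB allocates its samples.

Recent work shows that this allocation can be very regular. For a fixed finite action set with reward gaps $O(n^{-1/2})$, \citet{LTX26} prove that it converges to the set of D-optimal designs and that least squares is asymptotically normal. They ask what happens at larger gaps, and where the thresholds for valid inference lie. \citet{FTW25} prove asymptotic normality on the unit ball. Both results rest on \emph{stability} \citep{LW82}: the design matrix $V_n$ satisfies $U_n^{-1}V_n\to I_d$ in probability for some deterministic matrices $U_n$. Both also fix the action set, whereas in applications it changes with the user. For such contextual problems, stability was not known \citep{Shen26}.

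This leads to the question of the paper:
\begin{quote}\it
How random is the sampling allocation of LinUCB, over all contexts and all reward gaps, and what does this randomness cost in regret and in inference?
\end{quote}

We show that the allocation is determined by the contexts up to a logarithmic factor, and that it can fluctuate by a power of that logarithm. The resulting cost in the squared confidence radius is of order $\log\log n$. Table~\ref{tab} summarizes the bounds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\toprule
&\textbf{Classical}&\textbf{This paper}&\textbf{Lower bound}\\
\midrule
$\|\hth_n-\ts\|_{V_n}^2$&$d\log n$&$d\log(d\log n)$&$d\log\log n$ (Theorem~\ref{thm:lower})\\
Regret, oblivious sets&$d\sqrt n\log n$&$d\sqrt{n\log n\,\log(d\log n)}$&$d\sqrt{n\log n}$\\
Regret, fixed or i.i.d.\ sets&$d\sqrt n\log n$&$d\sqrt{n\log(d\log n)}$&$d\sqrt n$\\
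\bottomrule
\end{tabular}
\caption{Guarantees for LinUCB at a fixed confidence level, up to constants. The regret lower bounds are minimax bounds in expectation \citep{LWZ19,LS20}. Corollary~\ref{cor:regret} gives our bounds in expectation.}
\label{tab}
\end{table}

\subsection{Contributions}

\begin{itemize}
\item \textbf{A deterministic envelope for the allocation.} Theorem~\ref{thm:main} shows that $V_t$ stays within a factor $O(d\log t)$ of the design matrix of a noiseless run, at all times. This gives a confidence sequence of radius $O(\sqrt{d\log(d\log t)})$, and LinUCB may itself be run with a radius of that order.

\item \textbf{Regret without the two logarithms.} For fixed or i.i.d.\ action sets, Theorem~\ref{thm:regret} bounds the regret of LinUCB with an admissible radius $\gamma$ by $O(\gamma\sqrt{dn})$, which is its exact worst-case order. Combined with the smaller radius, this gives the regret bounds of Table~\ref{tab}.

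\item \textbf{Instability, and the threshold for valid inference.} Theorem~\ref{thm:lower} gives a single well-specified model with i.i.d.\ contexts and Gaussian noise on which, along a sequence of horizons, the Wald statistic is of order $d\log\log n$. For fixed $d\ge6$, a critical value of this order is therefore both necessary and sufficient.
\end{itemize}

The upper bounds come from one observation. If an action was chosen optimistically from some data set, its gap is at most a multiple of its width under those data. An optimistic learner with different data can then decline it only if it is not much more uncertain about that action, or if it has an alternative that is about as uncertain. We apply this to two different runs, and to one run at two different times.

\subsection{Related Works}

\textbf{Sampling allocation and inference.} For multi-armed UCB, stability was established by \citet{KZ21}, \citet{KhZ24} and \citet{HKZ24}. We take from the last paper the idea of comparing with a noiseless algorithm. Iterated-logarithm error bounds for LinUCB were known for a fixed finite set $\cA$, with squared radius $O(|\cA|\log\log n)$ \citep[Lemma~1]{LTX26}, and for the unit ball \citep[Theorem~2]{FTW25}. For contextual problems, \citet{PK25} obtain stability by using a regularized EXP4 algorithm, and \citet{Shen26} weaken stability to a directional condition.

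\textbf{Logarithmic factors in regret.} For oblivious action sets, \citet{LWCZ21} obtain expected regret $O(d\sqrt{n\log n}\log\log n)$ with a variant of SupLinUCB, which splits the data into layers to restore independence. For i.i.d.\ sets, \citet{HYF23} obtain $O(d\sqrt{n\log n})$ with probability $1-1/n$ by a reduction to phased elimination. This is the best earlier bound we know for any algorithm on general i.i.d.\ sets. For LinUCB itself, \citet{BAJC26} obtain $d\sqrt{n\log n}$, up to iterated logarithms and a curvature ratio, on a fixed smooth and strongly convex set. They also treat radii too small to be valid, which we do not. Our proof evaluates earlier policies on new contexts, a device that \citet{XZ20} use to design algorithms.

\textbf{Self-normalized bounds.} Bounds for general designs depend on the log-determinant \citep{APS11} or on the condition number \citep{WWR23} of $V_t$. We use the first with a regularizer supplied by the noiseless run, together with the usual union bound over epochs. The self-normalized statistic is known to grow when covariates are steered by the current estimation error \citep{LW82,Lat23}. Our counterexample uses that mechanism. The new part is to make LinUCB carry out the steering on i.i.d.\ contexts.

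\subsection{Outline of the Paper and Notation}

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:upper} proves the allocation and regret bounds. Section~\ref{sec:lower} treats inference, with the construction in Appendix~\ref{app}. Section~\ref{sec:concl} lists what remains open.

We write $|x|$ for the Euclidean norm, $\|x\|_V^2=x^\top Vx$, $\preceq$ for the semidefinite order, and $e_1,\dots,e_d$ for the standard basis. In the main text, $C$ and $C'$ are universal constants.

\section{Preliminaries}\label{sec:prelim}

\subsection{Linear Bandits with Exogenous Contexts}

In round $t$ the learner sees an action set $\cA_t$, called the context. It chooses $A_t\in\cA_t$ and observes $X_t=\langle A_t,\ts\rangle+\eta_t$. Let $\mathcal F_t=\sigma(\cA_s,A_s,X_s:s\le t)$.

\begin{assumption}[Boundedness]\label{as:bdd}
Each $\cA_t$ is a nonempty compact subset of the unit ball of $\mathbb R^d$, and $|\ts|\le B$.
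\end{assumption}

\begin{assumption}[Exogenous contexts]\label{as:exo}
Conditionally on $\mathcal F_{t-1}$ and on the whole sequence $(\cA_s)_{s\ge1}$, the noise $\eta_t$ is centered and $\sigma$-subgaussian.
\end{assumption}

Assumption~\ref{as:exo} covers a fixed set, a sequence chosen by an oblivious adversary, and any context process generated independently of the learner and the noise. We call the contexts \emph{i.i.d.}\ if in addition each $\cA_t$ has the same law $\cD$ and is independent of $\mathcal F_{t-1}$. The gap of $a\in\cA$ is $\Delta_\cA(a)=\max_{b\in\cA}\langle b-a,\ts\rangle$, and the pseudo-regret is $\mathcal R_n=\sum_{t\le n}\Delta_{\cA_t}(A_t)$.

\subsection{LinUCB and Its Noiseless Run}

Fix $\lambda\ge1$ and deterministic radii $\gamma_t>0$. Let
\[
V_t=\lambda I_d+\sum_{s\le t}A_sA_s^\top,\qquad \hth_t=V_t^{-1}\sum_{s\le t}A_sX_s,\qquad S_t=\sum_{s\le t}A_s\eta_s,
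\]
so that $\hth_t-\ts=V_t^{-1}(S_t-\lambda\ts)$. LinUCB maximizes an \emph{index}:
\[
A_t\in\argmax_{a\in\cA_t}\Big\{\langle a,\hth_{t-1}\rangle+\gamma_t\|a\|_{V_{t-1}^{-1}}\Big\}.
\]
Ties are broken by a fixed measurable rule. The \emph{noiseless run} uses $\ts$ in place of the estimate:
\[
b_t\in\argmax_{a\in\cA_t}\Big\{\langle a,\ts\rangle+\gamma_t\|a\|_{W_{t-1}^{-1}}\Big\},\qquad W_t=\lambda I_d+\sum_{s\le t}b_sb_s^\top .
\]
It appears only in the analysis. What matters is that $W_t$ is a function of the contexts and $\ts$.

\subsection{Two Classical Tools}

We use Theorem~1 and Lemma~11 of \citet{APS11}. Let $U\succ0$ be a function of the context sequence, and put $\overline V_t=U+\sum_{s\le t}A_sA_s^\top$. Conditionally on the contexts, with probability at least $1-\delta$,
\begin{equation}\label{eq:sn}
\|S_t\|_{\overline V_t^{-1}}^2\le\sigma^2\Big(\log\frac{\det\overline V_t}{\det U}+2\log\frac1\delta\Big)\qquad\text{for all }t.
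\end{equation}
For any sequence of actions in the unit ball and any $u<t$,
\begin{equation}\label{eq:pot}
\sum_{s=u+1}^t\|A_s\|_{V_{s-1}^{-1}}^2\le2\log\frac{\det V_t}{\det V_u}\le2d\log\Big(1+\frac1d\sum_{s=u+1}^t\|A_s\|_{V_u^{-1}}^2\Big).
\end{equation}
The second step is the arithmetic--geometric mean inequality. For $u=0$ the right side is at most $2d\log(1+t/d)$.

\section{Allocation Envelope and Regret Analysis of LinUCB}\label{sec:upper}

\subsection{The Allocation Envelope}

For $\delta\in(0,1)$ and $t\ge1$, define
\[
K_t=d+72d\log\Big(1+\frac td\Big),\qquad
\rho_t=\sqrt\lambda B+2\sigma\sqrt{(d+2)\log(3K_t)+\log(1/\delta)} .
\]

\begin{theorem}[Allocation envelope and confidence sequence]\label{thm:main}
Let Assumptions~\ref{as:bdd} and~\ref{as:exo} hold, let $n\le\infty$, and suppose that $\gamma_t\ge2\rho_t$ for all $t\le n$. There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $1\le t\le n$,
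\begin{equation}\label{eq:env}
K_t^{-1}W_t\preceq V_t\preceq K_tW_t
\end{equation}
and
\begin{equation}\label{eq:conf}
\|\hth_t-\ts\|_{V_t}\le\rho_t .
\end{equation}
\end{theorem}

The eigenvalues of $V_t$ may range from $\lambda$ to order $t$. The theorem says that the noise changes the information in any direction by at most the factor $K_t$. The choice $\gamma_t=2\rho_t$ needs no knowledge of the horizon. The standard constant radius of order $\sqrt{d\log n}$ is admissible once $n$ is large.

\begin{remark}[Role of exogeneity]
An adversary who sees past rewards can force any adaptive design by offering singletons. Assumption~\ref{as:exo} excludes this, which is why the lower bounds for general designs do not apply.
\end{remark}

\subsection{Regret Analysis}

\begin{theorem}[Regret of LinUCB]\label{thm:regret}
In the setting of Theorem~\ref{thm:main}, let $n<\infty$ and let $(\gamma_t)$ be nondecreasing.
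\begin{enumerate}[label=(\alph*)]
\item On $\mathcal E$, $\mathcal R_n\le3\gamma_n\sqrt{dn\log(1+n/d)}$.
\item Suppose that the contexts are i.i.d.\ and that $\gamma_s\le2\gamma_u$ whenever $s\le4u$. For every $x\ge0$, with probability at least $1-\delta-e^{-x}$,
\[
\mathcal R_n\le C\gamma_n\sqrt{dn\log(2+x/d)} .
\]
Moreover, $\mathbb E\mathcal R_n\le C\gamma_n\sqrt{dn}+2Bn\delta$.
\end{enumerate}
\end{theorem}

Since $K_{4t}\le4K_t$, the radii $\gamma_t=2\rho_t$ satisfy all the conditions. Substituting them gives the following.

\begin{corollary}[Regret with the smaller radius]\label{cor:regret}
Let $\lambda=\sigma=B=1$, $\gamma_t=2\rho_t$ and $n\ge3$, and let the contexts be i.i.d. For fixed $\delta$, with probability at least $1-2\delta$,
\[
\mathcal R_n=O\big(d\sqrt{n\log(d\log n)}\big).
\]
With $\delta=1/n$,
\[
\mathbb E\mathcal R_n=O\big(d\sqrt{n\log(d\log n)}+\sqrt{dn\log n}\big).
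\]
For general exogenous contexts, both bounds hold with an extra factor $\sqrt{\log n}$.
\end{corollary}

For $d\le n$, neither i.i.d.\ bound exceeds the order $d\sqrt{n\log n}$ of \citet{HYF23}. The first is of smaller order whenever $d=n^{o(1)}$, and so is the second if also $d\to\infty$. For $\log n\le d\le(\log n)^{O(1)}$, the expected regret is within a factor $O(\sqrt{\log\log n})$ of the minimax lower bound in both the i.i.d.\ and the oblivious model.

\begin{remark}[The order $\gamma\sqrt{dn}$ is attained]
This is known for multi-armed UCB \citep{KZ21,HKZ24}, and it is quick to check here. Take $\cA=\{e_1,\dots,e_d\}$, $d\ge2$, $n\ge50d$, $\lambda=1$, a constant radius $\gamma\ge2\rho_n$, and $\ts=\Delta e_1$ with $\Delta=\gamma\sqrt{d/n}\le B$. If $e_1$ is played at most $n/2$ times, then $\mathcal R_n\ge n\Delta/2$. Otherwise, on $\mathcal E$, inequality \eqref{eq:basic} below at its last play gives $\|e_i\|_{V^{-1}}\le5\sqrt{d/n}$ for each $i\ge2$. Each such arm is then played at least $n/(50d)$ times. In both cases $\mathcal R_n\ge\gamma\sqrt{dn}/100$.
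\end{remark}

\subsection{Main Steps in the Proof of Theorem~\ref{thm:main}}

The proof is a loop. Accurate estimates force the envelope, and the envelope forces accurate estimates.

\subsubsection*{Step 1: Comparing two optimistic choices}

Call $a\in\cA$ \emph{$(V,\gamma)$-optimistic} if it maximizes $\langle\cdot,\vartheta\rangle+\gamma\|\cdot\|_{V^{-1}}$ over $\cA$ for some $\vartheta$ with $\|\vartheta-\ts\|_V\le\gamma/2$.

\begin{lemma}[Comparison inequality]\label{lem:cmp}
If $a$ is $(V,\gamma)$-optimistic in $\cA$, then $\Delta_\cA(a)\le\frac32\gamma\|a\|_{V^{-1}}$. If also $b$ is $(W,\gamma')$-optimistic in the same set, then
\[
\|b\|_{V^{-1}}\le3\|a\|_{V^{-1}}+3\frac{\gamma'}{\gamma}\|b\|_{W^{-1}} .
\]
\end{lemma}

\begin{proof}
For every $b\in\cA$, the index of $b$ is at least $\langle b,\ts\rangle+\frac\gamma2\|b\|_{V^{-1}}$. The index of $a$ is at most $\langle a,\ts\rangle+\frac{3\gamma}2\|a\|_{V^{-1}}$. Hence
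\begin{equation}\label{eq:basic}
\Delta_\cA(a)+\tfrac12\gamma\|b\|_{V^{-1}}\le\Delta_\cA(b)+\tfrac32\gamma\|a\|_{V^{-1}} .
\end{equation}
An optimal $b$ gives the first claim. If $b$ is $(W,\gamma')$-optimistic, the first claim gives $\Delta_\cA(b)\le\frac32\gamma'\|b\|_{W^{-1}}$, and \eqref{eq:basic} gives the second.
\end{proof}

\subsubsection*{Step 2: From accuracy to the envelope}

\begin{lemma}[Two runs have comparable designs]\label{lem:env}
If $\|\hth_{s-1}-\ts\|_{V_{s-1}}\le\gamma_s/2$ for all $s\le t$, then \eqref{eq:env} holds at time $t$.
\end{lemma}

\begin{proof}
In $\cA_s$, the action $A_s$ is $(V_{s-1},\gamma_s)$-optimistic and $b_s$ is $(W_{s-1},\gamma_s)$-optimistic. By $V_t\succeq V_{s-1}$, Lemma~\ref{lem:cmp}, and \eqref{eq:pot} for each of the two runs,
\[
\tr(V_t^{-1}W_t)\le d+\sum_{s\le t}\|b_s\|_{V_{s-1}^{-1}}^2
\le d+18\sum_{s\le t}\Big(\|A_s\|_{V_{s-1}^{-1}}^2+\|b_s\|_{W_{s-1}^{-1}}^2\Big)\le K_t .
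\]
Thus $W_t\preceq K_tV_t$. Exchanging the runs gives $V_t\preceq K_tW_t$.
\end{proof}

\subsubsection*{Step 3: From the envelope to accuracy}

\begin{lemma}[Concentration inside the envelope]\label{lem:conc}
With probability at least $1-\delta$, \eqref{eq:conf} holds at every time $t\ge1$ at which \eqref{eq:env} holds.
\end{lemma}

\begin{proof}
Define the epoch of $t$ as $j(t)=1+\lfloor\log_2(K_t\det(W_t/\lambda))\rfloor$. Since $\log\det(W_t/\lambda)\le K_t/72$ and $K_t\ge50$, we have
\[
j(t)+1\le2+\log_2K_t+K_t/49\le K_t .
\]
For each epoch $j$ that occurs, let $\tau$ be its first time and put $U_j=W_\tau/(2K_\tau)$. This is a function of the contexts. Apply \eqref{eq:sn} with regularizer $U_j$ at level $\delta/(j(j+1))$, and take a union bound over $j$.

Let $t$ lie in epoch $j$. Then $K_t\le2K_\tau$ and $\det W_t\le2\det W_\tau$, so $W_\tau\preceq W_t\preceq2W_\tau$. If \eqref{eq:env} holds at $t$, then $U_j\preceq V_t\preceq4K_t^2U_j$, and hence $\overline V_t\preceq2V_t\preceq8K_t^2U_j$. Therefore
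\[
\|S_t\|_{V_t^{-1}}^2\le2\sigma^2\Big(d\log(8K_t^2)+2\log\frac{K_t^2}\delta\Big)
\le4\sigma^2\Big((d+2)\log(3K_t)+\log\frac1\delta\Big).
\]
Finally, $\|\hth_t-\ts\|_{V_t}\le\|S_t\|_{V_t^{-1}}+\sqrt\lambda B$.
\end{proof}

\subsubsection*{Step 4: Closing the loop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal E$ be the event of Lemma~\ref{lem:conc}. At time $0$ the error is at most $\sqrt\lambda B\le\gamma_1/2$. Suppose that \eqref{eq:conf} holds at times $1,\dots,t-1$. Since $\rho_{s-1}\le\rho_s\le\gamma_s/2$, Lemma~\ref{lem:env} gives \eqref{eq:env} at time $t$. On $\mathcal E$ this gives \eqref{eq:conf} at time $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

\begin{proof}
On $\mathcal E$, Lemma~\ref{lem:cmp} gives
\begin{equation}\label{eq:reg}
\mathcal R_n\le\tfrac32\gamma_n\sum_{t\le n}\|A_t\|_{V_{t-1}^{-1}} .
\end{equation}
Part (a) follows from Cauchy--Schwarz and \eqref{eq:pot}.

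For (b), let $J=\lfloor\log_2n\rfloor$, let $I_j=\{t\le n:2^j\le t<2^{j+1}\}$, and let $P_j=\sum_{t\in I_j}\|A_t\|^2_{V_{t-1}^{-1}}$. We bound $P_{j+1}$ in terms of $P_j$.

Let $\pi_u(\cA)$ be the action that LinUCB would choose in round $u$ if offered $\cA$, and put
\[
f_u(\cA)=\|\pi_u(\cA)\|_{V_{u-1}^{-1}}^2\in[0,1],\qquad q_u=\int f_u\,{\rm d}\cD,\qquad\bar f_j=2^{-j}\sum_{u\in I_j}f_u .
\]
On $\mathcal E$, the action $\pi_u(\cA)$ is $(V_{u-1},\gamma_u)$-optimistic in every set $\cA$, including sets that arrive later. Fix $j<J$ and let $V$ be the design matrix at the end of $I_j$. For $u\in I_j$ and $s\in I_{j+1}$, Lemma~\ref{lem:cmp} in the set $\cA_s$ gives
\[
\|A_s\|_{V^{-1}}^2\le\|A_s\|_{V_{u-1}^{-1}}^2\le18f_u(\cA_s)+72\|A_s\|_{V_{s-1}^{-1}}^2 .
\]
Averaging over $u$, summing over $s$ and using \eqref{eq:pot}, we get
\begin{equation}\label{eq:rec}
P_{j+1}\le2d\log\Big(1+\frac{18}d\sum_{s\in I_{j+1}}\bar f_j(\cA_s)+\frac{72}dP_{j+1}\Big).
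\end{equation}

A variable $Y\in[0,1]$ with mean $q$ satisfies $\mathbb Ee^{Y}\le e^{2q}$ and $\mathbb Ee^{-Y}\le e^{-q/2}$. Apply this conditionally to $f_u(\cA_u)$ for $u\in I_j$, and to $\bar f_j(\cA_s)$ for $s\in I_{j+1}$. Let $x_j=x+2(J-j)$. By Markov's inequality for the resulting supermartingales, with probability at least $1-2e^{-x_j}$,
\[
\sum_{u\in I_j}q_u\le2P_j+2x_j,\qquad\sum_{s\in I_{j+1}}\bar f_j(\cA_s)\le4\sum_{u\in I_j}q_u+x_j\le8P_j+9x_j .
\]
These hold for all $j<J$ with probability at least $1-e^{-x}$.

Write $y_j=P_j/d$ and $L=\log(2+x/d)$. Since $2\log(1+y)\le y/576+C$ for $y\ge0$, \eqref{eq:rec} gives
\[
y_{j+1}\le2\log\big(1+144y_j+72y_{j+1}+162x_j/d\big)\le\tfrac14y_j+\tfrac18y_{j+1}+C(J-j)L .
\]
Thus $y_{j+1}\le\frac27y_j+C(J-j)L$. We have $y_0\le1$, and $J-j+1\le2(J-j)$ for $j<J$. Induction gives $y_j\le C'(J-j+1)L$, and so
\[
\sum_{t\le n}\|A_t\|_{V_{t-1}^{-1}}\le\sum_{j\le J}\sqrt{2^jP_j}\le C\sqrt{dnL}.
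\]
With \eqref{eq:reg}, this shows that $\mathbf 1_{\mathcal E}\mathcal R_n\le C\gamma_n\sqrt{dn\log(2+x/d)}$ with probability at least $1-e^{-x}$. The first claim follows. For the second, integrate over $x$ and use $\mathcal R_n\le2Bn$ outside $\mathcal E$.
\end{proof}

\section{Statistical Inference from Contextual LinUCB Data}\label{sec:lower}

\subsection{The Threshold for Valid Wald Ellipsoids}

Under stability and Gaussian noise, the Wald statistic $\|\hth_n-\ts\|_{V_n}^2/\sigma^2$ is asymptotically $\chi_d^2$. Theorem~\ref{thm:main} bounds it only by $O(d\log\log n)$ for fixed $d$. The next theorem shows that this order is attained.

In this section $\lambda=1$, $\ts=e_1$, and the noise is i.i.d.\ standard normal and independent of the contexts. Action sets are finite lists, and ties go to the earliest entry. At horizon $n$, LinUCB uses a constant radius $\gamma=\gamma(n)$ with
\begin{equation}\label{eq:gamma}
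\sqrt{\log n}\le\gamma^2=O(\log n).
\end{equation}
This range contains the standard horizon-tuned radius.

\begin{theorem}[Divergence of the Wald statistic]\label{thm:lower}
Fix $d\ge6$ and radii satisfying \eqref{eq:gamma}. There are finitely supported laws $\cD_n$ of i.i.d.\ contexts under which
\begin{equation}\label{eq:lower}
\mathbb P\Big(\|\hth_n-\ts\|_{V_n}^2\ge10^{-6}d\log\log n\ \text{ and }\ \lambda_{\min}(V_n)\ge(\log n)^2\Big)\to1 .
\end{equation}
There is also a single law $\cD$, not depending on $n$, under which \eqref{eq:lower} holds along a sequence of horizons.
\end{theorem}

The eigenvalue bound and \eqref{eq:conf} show that the estimator is consistent in these examples. The constant in \eqref{eq:lower} is not optimized, and the theorem makes no claim about moderate horizons.

\begin{corollary}[Sharp threshold and instability]\label{cor:lower}
Fix $d\ge6$ and radii satisfying \eqref{eq:gamma}.
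\begin{enumerate}[label=(\alph*)]
\item Consider the ellipsoid $\{\theta:\|\hth_n-\theta\|_{V_n}^2\le\tau_n\}$. Its worst-case coverage over i.i.d.\ context laws tends to $1$ if $\tau_n\ge6d\log\log n$, and to $0$ if $\tau_n<10^{-6}d\log\log n$. The second case contains every fixed $\chi^2_d$ quantile.
\item Let $K=(\log n)^{10^{-7}}$. In the examples of Theorem~\ref{thm:lower}, for all deterministic $U_n\succ0$,
\[
\mathbb P\big(K^{-1}U_n\preceq V_n\preceq KU_n\big)\to0 .
\]
In particular, LinUCB is not stable.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\delta=1/\log\log n$. Then $\rho_n^2=(4(d+2)+o(1))\log\log n$, and $\gamma\ge2\rho_n$ for large $n$. Part (a) follows from Theorems~\ref{thm:main} and~\ref{thm:lower}. For (b), apply \eqref{eq:sn} with regularizer $U_n/K$. On the event in (b), except with probability $\delta$, it gives $\|S_n\|_{V_n^{-1}}^2\le2d\log(2K^2)+4\log(1/\delta)$. For large $n$ this is incompatible with the event in \eqref{eq:lower}.
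\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Call a context law \emph{simple} if it is finitely supported, and each set in its support either is $\{e_1\}$ or consists of $0$ and finitely many vectors of the unit ball with negative first coordinate.

\begin{proposition}[Divergence near any simple law]\label{prop}
Fix a simple law $\cD^\circ$. For all large $n$ there is a simple law $\cD_n$, within total variation distance $1/\log n$ of $\cD^\circ$, such that \eqref{eq:lower} holds.
\end{proposition}

The proof, in Appendix~\ref{app}, has three ideas.

First, one diagonal entry of $V_t$ serves as a clock. Each context is built to matter only while the clock is in a short window, so i.i.d.\ contexts act in a prescribed order.

Second, another diagonal entry serves as a memory. Optimism normally erases differences between runs. However, the bonus is the square root of a variance, so a large unrelated component makes an action less sensitive to the memory coordinate. We use this to build contexts in which a larger memory entry leads LinUCB to add more to that entry.

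Third, LinUCB is made to copy the direction of its estimation error into the memory, and then to sample orthogonally to it. Each such stage adds a constant to the Wald statistic on average. There is time for order $\log\log n$ stages.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the first claim, let $\cD^\circ$ be the point mass at $\{e_1\}$. For the second, start from this law and apply Proposition~\ref{prop} repeatedly. We obtain simple laws $\cD^{(i)}$ and horizons $n_i$ with $\log n_{i+1}\ge n_i^2$ and with two properties. The law $\cD^{(i)}$ is within $1/\log n_i$ of $\cD^{(i-1)}$. Under $\cD^{(i)}$, the event in \eqref{eq:lower} has probability at least $1-1/i$ at horizon $n_i$.

The laws converge in total variation to a law $\cD$ within $2/n_i^2$ of $\cD^{(i)}$. The first $n_i$ contexts under $\cD$ and $\cD^{(i)}$ can be coupled to agree with probability at least $1-2/n_i$. Hence \eqref{eq:lower} holds under $\cD$ along $(n_i)$.
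\end{proof}

\section{Conclusion}\label{sec:concl}

On exogenous contexts, optimism keeps the design of LinUCB within a logarithmic factor of a noiseless design. This is enough to replace $\log n$ by $\log(d\log n)$ in the squared confidence radius. On i.i.d.\ contexts, the same comparison removes the second logarithm from the regret. It is not enough for classical inference: the Gaussian limits known for particular fixed action sets do not extend to general i.i.d.\ contexts.

Three questions remain. We do not know whether the term $d\log d$ in $\rho_t^2$ is necessary, and it cancels the gain in the radius when $d$ is a power of $n$. Theorem~\ref{thm:lower} concerns the estimator, so it does not exclude regret $O(d\sqrt n)$ for some tuning of LinUCB. Finally, our counterexample uses action sets at many different scales, and it would be useful to identify natural classes of context laws on which LinUCB is stable.

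\appendix
\section{Proof of Proposition~\ref{prop}}\label{app}

Throughout, $n$ is large. Constants may depend on $d$, $\cD^\circ$ and the constant in \eqref{eq:gamma}, and on nothing else. We write $V$, $S$ and $\hth$ for the current values. Set
\begin{gather*}
k=\Big\lfloor\frac{\log\log n}{2000}\Big\rfloor,\quad N=4^k,\quad\eps=\frac1N,\quad\Lambda=2^N,\quad w=\eps^{30},\quad r=\eps^{56},\quad\xi=\eps^{100},\\
h=\frac{\xi^2w}r=\eps^{174},\quad M=\frac1{\xi^4w}=N^{430},\quad M'=\lceil\eps^2\gamma^2\rceil,\quad\zeta=\frac{\eps^6}{\sqrt{M'}} .
\end{gather*}
Then $N^{1000}\le\log n$, $\gamma\ge N^{250}$, and $1/\log n\le\zeta\le\eps^5/\gamma\le\xi$. Also $\Lambda=n^{o(1)}$ exceeds every fixed power of $\log n$.

\subsection{The Construction}

Coordinates $1,2,3,4$ are called the \emph{price}, \emph{clock}, \emph{mask} and \emph{memory}. The others are grouped into $\lfloor(d-4)/2\rfloor\ge d/7$ coordinate \emph{planes}, with at most one left over. Let $\sZ=\{3,\dots,d\}$.

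\paragraph{Slots and contexts.} Below we list \emph{slots} $j=1,\dots,J$. Each has a gain $\kappa_j\le\eps^2$ and a finite, possibly empty, list of triples $(\mu,c,z)$. Here $-9\le\mu<0$, $1\le c\le3$, and $z$ is supported on $\sZ$. Put $v_j=4^j\sqrt n$ and $\alpha_j=(2^jv_j)^{-1/2}$. The context $\cC_j$ consists of $0$, the \emph{tick} $\alpha_j(-\gamma e_1+\sqrt{v_j}\,e_2)$, and one \emph{work action}
\[
\alpha_j\kappa_j\big(\gamma\mu e_1+c\sqrt{v_j}\,e_2+z\big)
\]
for each triple. Let $\cC_0=\{e_1\}$ and
\[
\cD_n=\Big(1-\frac1{\log n}\Big)\cD^\circ+\frac1{\log n}\,\mathrm{Unif}\{\cC_0,\dots,\cC_J\}.
\]
We will see that LinUCB plays the tick of $\cC_j$ until $V_{22}\approx v_j$, then work actions until $V_{22}\approx(1+w)v_j$, and then $0$. The net effect on $V_{\sZ\sZ}$ is to add about $\kappa_j^2w\,zz^\top$, averaged over the triples that LinUCB selects.

\paragraph{Instructions.} The slots are generated by a program. It keeps deterministic \emph{levels} $m_3,\dots,m_d$, initially $1$, and consists of a warm-up followed by \emph{stages}. Each stage has a plane and an angle $\psi$. For $b\in[1,2]$, let $u_b$ be the unit vector of that plane at angle $\psi+2\pi b$, and let $u_b^\perp$ be its rotation by a right angle. Let
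\[
\mathcal B=\{1,1+\eps,\dots,2\},\qquad\mu_0=-(1+w)^{-1/2},\qquad g_b=\frac{4b}{3-b}\in[2b,8].
\]
There are four instructions.
\begin{itemize}
\item \textsc{Wait}: $N$ empty slots.
\item \textsc{Fill}$(i,f)$, with $f\in\{1,h\}$: $M$ slots of gain $\xi$, each with the single triple $(\mu_0,1,\xi\sqrt{fm_i}\,e_i)$. Afterwards $m_i$ is multiplied by $1+f$.
\item \textsc{Read}: $M'$ slots of gain $\eps^2$, each with the triples
\[
\Big(\mu_0,\ 1,\ \zeta\big(\eps^5\sqrt{bm_4}\,e_4+\sqrt\Lambda\,u_b\big)\Big),\qquad b\in\mathcal B .
\]
\item \textsc{Recall}: one slot of gain $\xi$, with the triples
\[
\Big(-g_b+\frac w2-\frac{rb^2}{16},\ \sqrt{g_b},\ \sqrt{(g_b^2-g_b-b)m_3}\,e_3+\sqrt{bm_4}\,e_4+\xi\sqrt\Lambda\,u_b^\perp\Big),\qquad b\in\mathcal B .
\]
\end{itemize}
In the last two cases we call $b$ the \emph{label} and write $z_b$ for the third entry.

\paragraph{The program.} The warm-up performs \textsc{Fill}$(i,1)$ $N$ times for each $i\in\sZ$, which brings all levels to $\Lambda$. Then, for each plane in turn, come stages $q=1,\dots,k$. Stage $q$ consists of
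\begin{enumerate}[label=(\roman*)]
\item $N$ repetitions of \textsc{Fill}$(4,1)$, then \textsc{Wait};
\item \textsc{Read};
\item $4^qM$ repetitions of the cycle \textsc{Recall}, \textsc{Fill}$(4,h)$, \textsc{Fill}$(3,1)$.
\end{enumerate}
The program ends with \textsc{Wait}. The angles are chosen in Section~\ref{app:end}.

The number of slots is $J=O(NM^2+kM')=o(\log n)$. A level at most doubles from one slot to the next, so $4^J$ and all levels are $n^{o(1)}$. The clock coordinate of an action of $\cC_j$, $j\ge1$, is at most $2^{-j/2}$, and its other coordinates are at most $n^{-1/4+o(1)}$ in absolute value. Hence $\cD_n$ is simple. Each $\cC_j$ is drawn from the second mixture component with probability $p=1/((J+1)\log n)\ge(\log n)^{-2}$.

\subsection{Block Structure of the Design Matrix}

Let $\#_l(I)$ count these draws of $\cC_l$ during an interval $I$ of rounds. Let $\rho=\rho_n$ with $\delta=1/\log n$, so that $\rho^2=O(k)$ and $\rho/\gamma\le\xi$. Let $\mathcal G$ be the event that
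\[
\max_{t\le n}\|\hth_t-\ts\|_{V_t}\le\rho,\qquad\big|\#_l(I)-p|I|\big|\le\sqrt{|I|}\log n\quad\text{for all }l\text{ and }I .
\]
By Theorem~\ref{thm:main} and Hoeffding's inequality, $\mathbb P(\mathcal G)\to1$, uniformly in the angles. We work on $\mathcal G$ until Section~\ref{app:end}.

Call an action of $\cD^\circ$ other than $0$ and $e_1$ a \emph{stray}. Its gap is a positive constant, so by Lemma~\ref{lem:cmp} it is played only when $\|a\|_{V^{-1}}\ge1/(C\gamma)$. After $m$ plays of $a$ we have $\|a\|_{V^{-1}}^2\le1/m$. Hence there are $O(\log n)$ stray plays in all, and none once $\lambda_{\min}(V)\ge\Lambda/4$.

For $1\le j<J$, a round \emph{belongs to slot $j$} if $s:=V_{22}/v_j\in[\frac12,2)$. Earlier rounds belong to an empty slot $0$, and later rounds to slot $J$. The \emph{weight} of slot $j$ is $\alpha_j^2\kappa_j^2$ times the number of work actions of $\cC_j$ played in it. Slot $j$ is \emph{regular} if the following hold.
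\begin{enumerate}[label=(R\arabic*)]
\item During the slot, LinUCB plays the tick in $\cC_l$ for $l>j$, and plays $0$ in $\cC_l$ for $1\le l<j$.
\item If the slot is nonempty, work actions are played only while $|s-1|\le2w$. The weight is $\kappa_j^2w$ up to a relative error of at most $\eps^{69}$ for \textsc{Fill}, and at most $\eps^{3/2}$ otherwise.
\end{enumerate}
The \emph{content} of the memory is the number $\phi$ defined by
\[
V_{44}=m_4(1+r\phi).
\]
A \textsc{Recall} slot is \emph{ready} if $\phi\in[1,2]$ at its start.

The \emph{correlation} of two disjoint blocks $X,Y$ of coordinates is the operator norm of $V_{XX}^{-1/2}V_{XY}V_{YY}^{-1/2}$. Given a partition into blocks, let $D$ be the block diagonal part of $V$ and let $E=D^{-1/2}(V-D)D^{-1/2}$. If all correlations are at most $\tau=o(1)$, then $E=O(\tau)$ and
\begin{equation}\label{eq:neu}
V^{-1}=D^{-1/2}\big(I-E+O(\tau^2)\big)D^{-1/2}.
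\end{equation}
The same holds for principal submatrices of $V$.

\begin{lemma}[Approximate block structure]\label{lem:block}
Consider a time in slot $j$. Suppose that the earlier slots are regular and that (R1) has held so far in slot $j$.
\begin{enumerate}[label=(\alph*)]
\item Let slot $j$ be nonempty, let $I$ be an interval of its rounds so far, and let $\mathrm{adv}(I)$ be the increase of $s$ during $I$ due to ticks of the contexts $l>j$. Then $\alpha_j^2\#_j(I)=\mathrm{adv}(I)+O(\xi)$. In particular, the weight so far is at most $2\kappa_j^2$.
\item $V_{\sZ\sZ}\succeq\frac12\operatorname{diag}(m_3,\dots,m_d)$.
\item If $V_{22}\ge n^{1/4}$, then $V_{11}\ge n^{-o(1)}V_{22}$, and the correlations among $\{1\},\{2\},\sZ$ are $O(\xi)$. They are $O(\zeta)$ in \textsc{Read} slots.
\item After the warm-up, $\lambda_{\min}(V)\ge\Lambda/4$. The correlation between the memory and a plane is then $O(\eps^{51})$. All other correlations among the mask, the memory, the planes and the leftover coordinate are $O(\xi)$.
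\item In a ready \textsc{Recall} slot with initial content $\phi$,
\[
\|z_b\|_{V_{\sZ\sZ}^{-1}}^2=g_b^2-g_b-br\phi+O(\eps^{69}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A tick of $\cC_l$ adds $2^{-l}$ to $V_{22}$. Hence
\[
\mathrm{adv}(I)=\alpha_j^2\Big((1-2^{j-J})p|I|+O\big(\sqrt{|I|}\log n\big)\Big).
\]
Here $2^{j-J}\le2^{-N}\le\xi$, because the last $N$ slots are empty. Since $\mathrm{adv}(I)\le\frac32+o(1)$, we get $|I|\le n^{1/2+o(1)}$, so $\alpha_j^2\sqrt{|I|}\log n\le\xi$. The claim follows from the bound on $\#_j(I)$.

(b) By (R2) and $M\xi^4w=1$, a completed \textsc{Fill}$(i,f)$ adds $fm_ie_ie_i^\top$ to $V_{\sZ\sZ}$, up to a relative error $\eps^{69}$. All other contributions are positive semidefinite.

Consequently, in the slots up to $j$, $\|z\|_{V_{\sZ\sZ}^{-1}}$ is $O(\xi)$ for \textsc{Fill}, $O(\zeta)$ for \textsc{Read} and $O(1)$ for \textsc{Recall}.

(c) The number of rounds played is $t\ge V_{22}-1$, and $\cC_0$ ensures $V_{11}\ge pt/2$. The squared price coordinates of all played actions other than $e_1$ sum to at most $tn^{-1/2+o(1)}+O(\log n)$. By Cauchy--Schwarz, the correlation of the price with any other block is at most $n^{-1/8+o(1)}\le\zeta$.

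The correlation between $\{2\}$ and $\sZ$ comes from strays, which contribute at most $n^{-1/8+o(1)}$, and from work actions. A nonempty slot $l\le j$ contributes
\[
O\Big(2^{l-j}\kappa_l^2\max_z\|z\|_{V_{\sZ\sZ}^{-1}}\Big).
\]
The sum over $l$ is $O(\xi)$. During \textsc{Read} it is $O(\zeta+2^{-N})=O(\zeta)$, because a \textsc{Wait} comes first.

(d) The eigenvalue bound follows from (b), (c) and \eqref{eq:neu}. Strays contribute $O(\Lambda^{-1}\log n)$ to the correlations in question. Otherwise only two kinds occur.

The mask is linked to other coordinates of $\sZ$ only by \textsc{Recall}. Each such slot has weight $O(\xi^2)$, and $m_3$ doubles between them. The total correlation is therefore $O(\xi^2)$.

The memory is linked to a plane by \textsc{Recall} and by \textsc{Read}. Each \textsc{Recall} contributes $O(\xi^3)$ relative to the level $m_4$ at that time, and $m_4$ grows by a factor at least $1+h$ between them. Their total is $O(\xi^3/h)=O(\eps^{126})$. A full or partial \textsc{Read} has weight $O(M'\eps^4w+\eps^4)$, so it contributes $O((M'\eps^4w+\eps^4)\zeta^2\eps^5)=O(\eps^{51})$. The level $m_4$ at least doubles between two \textsc{Read} instructions, so their total is $O(\eps^{51})$.

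(e) The accounting in (b) and (d) gives $V_{33}=m_3(1+O(\eps^{69}))$, and (a) gives $V_{44}=m_4(1+r\phi+O(\xi^2))$. Apply \eqref{eq:neu} to $V_{\sZ\sZ}$ with $\tau=O(\eps^{51})$. The plane component of $D^{-1/2}z_b$ is $O(\xi)$, so by (d) the term linear in $E$ is $O(\xi)$. Thus
\[
\|z_b\|_{V_{\sZ\sZ}^{-1}}^2=(g_b^2-g_b-b)\frac{m_3}{V_{33}}+b\,\frac{m_4}{V_{44}}+O(\xi),
\]
which gives the claim.
\end{proof}

\subsection{The Slots Run in Order}

\begin{lemma}[Timing]\label{lem:time}
If every \textsc{Recall} slot $l\le j$ is ready, then the slots $0,\dots,j$ are regular. Each of them other than slot $J$ lasts at most $n^{1/2+o(1)}$ rounds.
\end{lemma}

\begin{proof}
We use induction over rounds, so Lemma~\ref{lem:block} is available. Let $j$ now denote the current slot. The bound on its length follows from (R1), since every tick of $\cC_J$ adds $n^{-o(1)}$ to the clock. In particular the horizon does not cut short any slot before $J$.

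\emph{Early rounds.} Suppose $V_{22}<n^{1/4}$. Then $T:=\|\sqrt{v_l}\,e_2\|_{V^{-1}}\ge\sqrt{v_l/V_{22}}\ge n^{1/8}$, while $\gamma e_1$ and every $z$ have $V^{-1}$-norm at most $n^{o(1)}$. The tick of $\cC_l$ has index at least $\gamma\alpha_lT/3$, and each work action has index $O(\eps^2\gamma\alpha_lT)$. So the tick is played.

\emph{The indices.} From now on $V_{22}\ge n^{1/4}$. Put $s_l=V_{22}/v_l$. We use Lemma~\ref{lem:block}(c), \eqref{eq:neu} and $\rho/\gamma\le\xi$. The price coordinate contributes a fraction at most $n^{-1/2+o(1)}$ of the squared norm of an action. So, after division by $\gamma\alpha_l$, the indices in $\cC_l$ are
\begin{equation}\label{eq:idx}
\text{tick: }-1+(1+O(\xi))s_l^{-1/2},\qquad
\text{work: }\kappa_l\Big(\mu+(1+O(\xi))\sqrt{c^2/s_l+\|z\|_{V_{\sZ\sZ}^{-1}}^2}\Big).
\end{equation}
The same expressions describe $\langle a,\ts\rangle+(\gamma+\rho)\|a\|_{V^{-1}}$. This quantity is an upper bound on the index of $a$, and it never increases with time.

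\emph{Later contexts.} For $l>j$ we have $s_l\le2\cdot4^{j-l}\le\frac12$. By Lemma~\ref{lem:block}(b), $\|z\|^2_{V_{\sZ\sZ}^{-1}}=O(2^{l-j})=O(1/s_l)$. In \eqref{eq:idx} the tick has value at least $s_l^{-1/2}/4$, and work actions have value $O(\eps^2s_l^{-1/2})$. So the tick is played.

\emph{The current context.} By \eqref{eq:idx} and Lemma~\ref{lem:block}(e), a work action of $\cC_j$ has value $\kappa_j(\Psi(s)+O(\nu))$, where
\[
\begin{array}{lll}
\Psi(s)=s^{-1/2}+\mu_0,&\nu=\xi&\text{for \textsc{Fill} and \textsc{Read}},\\[3pt]
\Psi(s)=\sqrt{g_b^2+g_b(1/s-1)}-g_b+w/2,&\nu=r&\text{for \textsc{Recall}}.
\end{array}
\]
In both cases $-C\le\Psi'\le-1/C$ on $[\frac12,2]$. Also $\Psi(1+w)=O(\nu)$, since $w^2\le r$. For a large constant $C$ it follows that:
\begin{itemize}[nosep]
\item all work indices are positive for $s\le1+w-C\nu$, and negative for $s\ge1+w+C\nu$;
\item the tick has negative index for $s\ge1+C\xi$, and beats every work action for $s\le1-C(\kappa_jw+\xi)$.
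\end{itemize}
So a work action is played at every draw of $\cC_j$ with $s\in[1+C\xi,\,1+w-C\nu]$, and at no draw with $s\notin[1-C(\kappa_jw+\xi),\,1+w+C\nu]$.

Both windows correspond to intervals $I$ of rounds, because $s$ is nondecreasing. Single steps and strays move $s$ by $O(\xi)$. For the outer window, $\mathrm{adv}(I)$ is at most its length plus $O(\xi)$. In the inner window, $\cC_j$ itself adds at most $9\kappa_j^2\alpha_j^2\#_j(I)$ to $s$, and $\mathrm{adv}(I)$ accounts for the rest of the length up to $O(\xi)$. By Lemma~\ref{lem:block}(a), the weight is
\[
\kappa_j^2w\big(1+O(\kappa_j+\nu/w)\big).
\]
The relative error is $O(\eps^{70})$ for \textsc{Fill}, $O(\eps^2)$ for \textsc{Read} and $O(\eps^{26})$ for \textsc{Recall}. This proves (R2).

\emph{Earlier contexts.} Let $1\le l<j$. In the last round of slot $l$ we had $s_l\ge\frac32$. By the estimates above, the nonincreasing upper bound was then negative for every nonzero action of $\cC_l$. So $0$ is played from then on. This completes (R1).
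\end{proof}

\subsection{One Stage Samples Orthogonally to the Error}

Fix a plane $P$. Let $x_t$ be $\Lambda^{-1/2}$ times the projection of $A_t$ onto $P$, and put
\[
H=V_{PP}/\Lambda,\qquad Y=\sum_tx_t\eta_t,\qquad\vartheta=H^{-1}Y,\qquad Q=Y^\top H^{-1}Y .
\]
A subscript $q$ denotes the value at the start of stage $q$ of this plane, and $k+1$ denotes the value at the end of its stage $k$. After the warm-up, $H\succeq I/2$. Also $Q\le\|S\|_{V^{-1}}^2=O(k)$, so $|\vartheta|^2=O(k)$.

\begin{lemma}[Reading and recalling a direction]\label{lem:stage}
Suppose that all \textsc{Recall} slots before stage $q$ of the plane $P$ are ready, and that
\begin{enumerate}[label=(S\arabic*),nosep]
\item $Q_q\ge1/k$ and $\tr H_q\le4^q$;
\item $\vartheta_q/|\vartheta_q|=u_\beta$ for some $\beta\in[1+3\eps,2-3\eps]$;
\item $|Y-Y_q|\le\eps^{20}$ as long as the sum of $|x_t|^2$ since the start of the stage is at most $\eps^{45}$.
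\end{enumerate}
Then all \textsc{Recall} slots of the stage are ready, and every label $b$ played in them satisfies $|b-\beta|\le\frac32\eps$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:time}, slots remain regular as long as the \textsc{Recall} slots are ready. Let $b^\star\in\mathcal B$ be nearest to $\beta$. Then $b^\star\in[1+3\eps,2-3\eps]$.

\emph{Erasing.} The content is $O(1)$ at the start of the stage. Each \textsc{Fill}$(4,1)$ changes $\phi$ to $\phi/2+O(\eps^{69}/r)$. After $N$ repetitions, $\phi=O(\eps^{13})$.

\emph{Reading.} The \textsc{Read} instruction adds $O(M'\eps^4w\zeta^2)=O(\eps^{46})$ to $\sum|x_t|^2$. By (S3), $\vartheta=\vartheta_q+O(\eps^{20})$ throughout it. From $\hth-\ts=V^{-1}(S-e_1)$, \eqref{eq:neu} and Lemma~\ref{lem:block}(c),(d), we get $\sqrt\Lambda\,\hth_P=\vartheta+O(\eps^{51}\rho)$.

A work action is $\alpha_j\kappa_j(a_0+z_b)$, where $a_0=\gamma\mu_0e_1+\sqrt{v_j}\,e_2$ does not depend on $b$. Here $\|a_0\|_{V^{-1}}$ is of order $1$ and $\|z_b\|_{V^{-1}}=O(\zeta)$. By Lemma~\ref{lem:block}(c), $a_0^\top V^{-1}z_b=O(\zeta^2)$. So $\gamma\|a_0+z_b\|_{V^{-1}}$ varies with $b$ by only $O(\gamma\zeta^2)=O(\zeta\eps^5)$. On the other hand, $|\sqrt{m_4}\,\hth_4|=O(\rho)$, so
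\[
\langle z_b,\hth\rangle=\zeta\big(\langle u_b,\vartheta_q\rangle+O(\eps^5\rho)\big).
\]
By (S1), $|\vartheta_q|^2\ge Q_q/\tr H_q\ge\eps/k$. Hence a label that is played maximizes $\cos(2\pi(b-\beta))$ over $\mathcal B$ up to $o(\eps^2)$. By (S2) this forces $|b-\beta|\le0.6\eps$. Since labels lie on a grid of mesh $\eps$, we get $|b-b^\star|\le\eps$.

Now $M'\eps^4w\zeta^2\eps^{10}=r$. So \textsc{Read} adds $\bar b+O(\eps^{3/2})$ to $\phi$, where $\bar b$ is a weighted average of the labels played. At its end,
\begin{equation}\label{eq:inv}
|\phi-b^\star|\le\tfrac54\eps .
\end{equation}

\emph{Recalling.} We show that each cycle preserves \eqref{eq:inv}. Under \eqref{eq:inv} its \textsc{Recall} slot is ready. For $|s-1|\le2w$, Lemma~\ref{lem:block}(e) and $b/g_b=(3-b)/4$ give
\[
\sqrt{g_b/s+\|z_b\|_{V_{\sZ\sZ}^{-1}}^2}=g_b-\frac{s-1}2-\frac{(3-b)r\phi}8+O(w^2).
\]
So the value of label $b$ in \eqref{eq:idx}, divided by $\kappa_j$, is
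\[
\frac{1+w-s}2+\frac r{16}(\phi^2-6\phi)-\frac r{16}(b-\phi)^2+O(w^2).
\]
Since $w^2=r\eps^4$, a label that is played satisfies $|b-\phi|\le0.6\eps$. By \eqref{eq:inv} we get $|b-b^\star|<2\eps$. Hence $|b-b^\star|\le\eps$ and $|b-\beta|\le\frac32\eps$.

Let $\bar b$ be the average label played in this slot. Since $\xi^2w=hr$, the slot adds $hrm_4(\bar b+O(\eps^{3/2}))$ to $V_{44}$. Then \textsc{Fill}$(4,h)$ adds $hm_4(1+O(\eps^{69}))$ and multiplies $m_4$ by $1+h$. The new content is
\[
\frac{\phi+h\big(\bar b+O(\eps^{3/2})\big)}{1+h}.
\]
This is a convex combination of two numbers within $\frac54\eps$ of $b^\star$, so \eqref{eq:inv} persists.
\end{proof}

\subsection{Growth of the Wald Statistic}\label{app:end}

\begin{proof}[Proof of Proposition~\ref{prop}]
Draw the angles of all stages independently and uniformly, before the experiment. We show that the event in \eqref{eq:lower} has probability tending to $1$ on average over the angles. Some deterministic choice of angles then does at least as well.

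Fix a plane. Call the rounds before its first stage its stage $0$. Let $y_0$ be a fixed unit vector of the plane. For $q\ge1$, let $y_q$ be a unit vector of the plane orthogonal to $\vartheta_q$. With sums over the rounds of stage $q$, put
\[
G_q=\sum\langle x_t,y_q\rangle^2,\quad\Gamma_q=\sum\langle x_t,y_q\rangle\eta_t,\quad F_q=\sum\langle x_t,\vartheta_q\rangle^2,\quad\Xi_q=\sum\langle x_t,\vartheta_q\rangle\eta_t ,
\]
the last two for $q\ge1$ only. We have $Q=\max_v\{2\langle v,Y\rangle-v^\top Hv\}$. Take $v=\vartheta_q+\tau y_q$, use $\langle x_t,v\rangle^2\le2\langle x_t,\vartheta_q\rangle^2+2\tau^2\langle x_t,y_q\rangle^2$, and optimize over $\tau$. For $Q_1$, take $v=\tau y_0$. This gives
\begin{equation}\label{eq:Q}
Q_{q+1}\ge Q_q+2\Xi_q-2F_q+\frac{\Gamma_q^2}{\tr H_q+2G_q},\qquad Q_1\ge\frac{\Gamma_0^2}{y_0^\top H_1y_0}.
\end{equation}

\emph{Four likely events.} The stage of a round is determined by the clock. So all coefficients of $\eta_t$ above are known before $\eta_t$ is drawn, whether or not $\mathcal G$ holds. With probability tending to $1$, the following hold for every plane.
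\begin{enumerate}[label=(E\arabic*)]
\item Condition (S3) holds in every stage. By Doob's inequality it fails in a given stage with probability at most $\eps^5$.

\item The martingale that accumulates $\Xi_1,\Xi_2,\dots$ stays within $\eps^{1/8}$ of $0$ as long as its predictable variance is at most $\eps^{1/2}$. This is Doob's inequality again.

\item The martingale that accumulates $2^{-q}\Gamma_q$, $q=0,\dots,k$, has conditionally Gaussian increments. On an enlarged probability space it is therefore a standard Brownian motion $\mathsf B$ evaluated at its predictable variance. With $Z_q=\mathsf B(q+1)-\mathsf B(q)$, we require
\[
|Z_0|\ge k^{-1/4},\qquad\sum_{q=1}^kZ_q^2\ge\frac k2,\qquad\sup_{u,u'\le k+2,\ |u-u'|\le\eps}|\mathsf B(u)-\mathsf B(u')|\le\eps^{1/4}.
\]

\item If a stage starts with $\vartheta_q\ne0$, and none of its work actions has been played before, then (S2) holds. To see this, run LinUCB on the same draws and noise with the work actions of that stage deleted. This second run does not depend on the angle $\psi$ of the stage. It agrees with the true run until a deleted action is played. Since $\psi$ is uniform, the failure probability is at most $6\eps$ for each stage.
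\end{enumerate}

\emph{Induction over stages.} Work on $\mathcal G$ and (E1)--(E4). Take the planes in order, and the stages of each plane in order. The warm-up gives $H_1=I+O(\eps^{69})$ and $G_0=1+O(\eps^{69})$. Let $1\le q\le k+1$, and suppose that Lemma~\ref{lem:stage} has applied to all earlier stages.

A \textsc{Recall} slot adds $\xi^4w(1+O(\eps^{3/2}))=M^{-1}(1+O(\eps^{3/2}))$ to $\sum|x_t|^2$. In stage $i<q$, its directions are within an angle $3\pi\eps$ of $\pm y_i$. The \textsc{Read} instruction adds only $O(\eps^{46})$. Hence, for $1\le i<q$,
\[
G_i=4^i\big(1+O(\eps^{3/2})\big),\qquad F_i=O\big(4^i\eps^2|\vartheta_i|^2\big)=O(\eps k).
\]
Similarly, for $1\le i\le q$,
\[
\tr H_i=(1+o(1))\Big(2+\sum_{1\le l<i}4^l\Big)\le0.6\cdot4^i .
\]
Thus $\sum_{i<q}F_i\le\eps^{1/2}$, so (E2) applies. The variance in (E3) at the end of stage $i<q$ is within $O(k\eps^{3/2})\le\eps$ of $i+1$, so $2^{-i}\Gamma_i=Z_i+O(\eps^{1/4})$. Summing \eqref{eq:Q} gives
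\begin{equation}\label{eq:Qsum}
Q_q\ge\frac1{3\sqrt k}-O(\eps^{1/8})+\frac13\sum_{1\le i<q}\big(Z_i+O(\eps^{1/4})\big)^2\ge\frac1k .
\end{equation}
So (S1) holds. If $q\le k$, then by (R1) no work action of stage $q$ has yet been played. Hence (E4) gives (S2), and (E1) gives (S3). Lemma~\ref{lem:stage} applies to stage $q$, which completes the induction.

\emph{Conclusion.} By \eqref{eq:Qsum} and (E3), $Q_{k+1}\ge k/7$ for every plane. All \textsc{Recall} slots are ready, so by Lemma~\ref{lem:time} all slots are regular and slot $J$ is reached before round $n$. No action played after the last stage of a plane has a component in that plane. By Lemma~\ref{lem:block}(c),(d) and \eqref{eq:neu},
\[
\|S_n\|_{V_n^{-1}}^2\ge\frac12\sum_{\text{planes}}Q_{k+1}\ge\frac{dk}{98},\qquad\lambda_{\min}(V_n)\ge\frac\Lambda4\ge(\log n)^2 .
\]
Since $\|\hth_n-\ts\|_{V_n}\ge\|S_n\|_{V_n^{-1}}-1$ and $k=\lfloor(\log\log n)/2000\rfloor$, the event in \eqref{eq:lower} holds.
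\end{proof}

\end{document}
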